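\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\Td}{\mathbb T^d}
\newcommand{\Rd}{\mathbb R^d}
\newcommand{\Zd}{\mathbb Z^d}
\newcommand{\E}{\mathbb E}
\newcommand{\T}{\mathcal T}
\newcommand{\HH}{\mathcal H}
\newcommand{\DD}{\mathcal D}
\newcommand{\MM}{\mathcal M}
\newcommand{\Err}{\mathcal E}
\newcommand{\z}{\mathbf z}
\newcommand{\id}{\mathrm{id}}
\newcommand{\App}{\mathrm{App}}
\newcommand{\Stat}{\mathrm{Stat}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dv}{div}

\title{On the Minimax Optimality of One-Step Wasserstein-guided\\
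Generative Models Trained on Two Finite Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One-step generative models such as DeepParticle are trained on the exact
Wasserstein-2 distance between $N$ generated and $N$ observed points. This
distance is of order $N^{-1/d}$ even for a perfect generator, and the known
guarantees stop at that level. We show that training goes well below it. The
targets have a positive $C^s$ density on the torus, $s>2$, and include
Fokker--Planck laws and invariant measures. Training starts from the identity
and alternates optimal assignment with least-squares refitting. In dimension
three, with Lipschitz ReLU networks, it recovers the optimal transport map
itself, and hence the target, at the minimax rate $N^{-(s+1)/(2s+d)}$, up to a
factor $N^\varepsilon$. With smooth networks the same holds in dimensions three
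and four. In that case every empirical risk minimizer is also minimax optimal
for the target, and one round of training minimizes the nonconvex risk to the
accuracy needed. In higher dimensions the exponent approaches $2/d$ as the
smoothness grows. The proofs rest on a bound of order $N^{-2/d}+N^{-1/2}$ for
the dual potential of the random assignment problem, and on the convexity of
the expected assignment cost in the law of one sample.
\end{abstract}

\section{Introduction}

Particle methods describe the solution of a PDE by a cloud of samples. A
one-step generative model compresses the cloud into a single map, which turns
uniform noise into new samples. DeepParticle \cite{WXZ} learns this map by
minimizing the Wasserstein-2 distance between the image of $N$ reference points
and $N$ data points. It uses neither a discriminator nor a density estimate.

Lin, Wang, Xin and Zhang \cite{LWXZ} recently analyzed this method for
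PDE-induced targets. They prove that the optimal transport map $\T$ is H\"older
continuous, and they bound the excess risk by an approximation error, an
optimization error and a statistical error. The statistical error is the
distance from the empirical measures to their laws. For $d\ge3$ it is at least
of order $N^{-1/d}$, however regular the PDE solution is. They name the
dimension dependence and the optimization error as subjects for future work. A
third question is implicit in their analysis. The risk does not distinguish
$\T$ from any other map with the same pushforward, so it is unclear whether
training has anything to do with $\T$.

For a $C^s$ density the minimax rate is $N^{-(s+1)/(2s+d)}$, both for the law
\cite{NWB} and for the transport map \cite{HR}. The estimators known to attain
it avoid the transport problem between the raw samples. They smooth the
samples first \cite{NWB,DGS,MBNW}, or they restrict the dual potential or the
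discriminator to a smooth class \cite{HR,SAL}. For estimators built on the raw
assignment, the known rate is $N^{-1/d}$ \cite{DGS,MBNW}. The literature on
minimum Wasserstein estimators \cite{BJGR,GJS} integrates out the generated
sample, which removes the possibility of overfitting it.

Finer results exist for matching one sample to the Lebesgue measure. They
describe the averaged displacement \cite{GHO,GH} and the fluctuations of the
cost \cite{FM,Feng}. There the displacement is a gradient field. Between two
point clouds this rigidity is lost. If one moves each point of a lattice of
spacing $h$ by less than $h/2$, in any pattern, then the optimal assignment
reproduces that pattern. For two random samples, Goldman, Koch and Trevisan
\cite{GKT} bound the displacement by $N^{-1/d}$ and the variance of the
quadratic cost by $N^{-1-2/d}$, up to logarithms.

This paper addresses the three questions on the torus, for the two-sample risk
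of \cite{LWXZ}, with the same $N$ reference points used throughout training.
To our knowledge, these are the first minimax rates for smooth targets obtained
from this risk in dimension $d\ge3$. For Fokker--Planck targets, which are
infinitely smooth, we obtain the rate $N^{-a+\varepsilon}$ for every
$\varepsilon>0$, with the following exponents $a$.
\begin{center}
\begin{tabular}{lccc}
\toprule
 & $d=3$ & $d=4$ & $d\ge5$\\
\midrule
Statistical term in \cite{LWXZ} (law only) & $1/4$ & $1/4$ & $1/d$\\
This paper, ReLU networks (map and law) & $1/2$ & $3/8$ & $3/(2d)$\\
This paper, smooth networks (map and law) & $1/2$ & $1/2$ & $2/d$\\
\bottomrule
\end{tabular}
\end{center}

The proof begins with a regularity estimate for the dual potential of the
assignment. The law of a sample can be changed either by resampling a few
points or by moving all points along a flow. The first operation detects the
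potential, while the second has a small and explicit cost. Comparing them gives
an inequality that improves itself under iteration. The resulting estimate
lets us truncate the cost, which gives concentration that is uniform over a
class of networks. Finally, we prove that the expected assignment cost is
convex in the generated law. Small-scale irregularities of a ReLU network
therefore cannot lower it appreciably.

Section~\ref{sec:prelim} describes the training scheme, the targets and the
assignment problem. Section~\ref{sec:main} states the results, and
Section~\ref{sec:proof} proves them. Section~\ref{sec:ex} applies them to two
network classes, and Section~\ref{sec:concl} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

Throughout, $d\ge3$, the number $s>2$ is not an integer, and $h=N^{-1/d}$.
Wasserstein distances refer to the flat metric of $\Td=\Rd/\Zd$. Functions on
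$\Td$ are identified with periodic functions on $\Rd$. Constants denoted by
$C$, or implied by $\lesssim$ and $O(\cdot)$, depend only on $d$, $s$ and the
bounds $L$, $M$ introduced below.

An event holds \emph{with high probability} if, for each $q>0$, it has
probability at least $1-N^{-q}$ once $N$ is large. Following \cite{EKY}, we
write $X\prec a$ or $X=O_\prec(a)$ if, for each $\varepsilon>0$,
$|X|\le N^\varepsilon a$ with high probability. The threshold for $N$ depends
only on $\varepsilon,q,d,s,L,M$. Such bounds survive a union over polynomially
many events. Suppose that $|X|\le N^C$ and that $a\ge N^{-C}$ is deterministic.
Then $X\prec a$ if and only if $(\E|X|^p)^{1/p}\prec a$ for each fixed $p$, so
the bound passes to conditional expectations.

\subsection{The two-sample risk and DeepParticle training}

Let $\mu$ be the uniform measure on $\Td$ and let $\nu$ be the target. Draw
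$x_1,\dots,x_N\sim\mu$ and $y_1,\dots,y_N\sim\nu$ independently, with empirical
measures $\hat\mu_N$ and $\hat\nu_N$. A \emph{generator} is a map
$S:\Rd\to\Rd$ such that $S-\id$ is periodic. Write $\|\cdot\|$ and
$\|\cdot\|_N$ for the norms of $L^2(\mu)$ and $L^2(\hat\mu_N)$. The optimal map
$\T$ from $\mu$ to $\nu$ has zero risk, so the excess risk of $S$ is
\[
R(S;\mu,\nu)=W_2(S_\#\mu,\nu)\le\|S-\T\|.
\]
A \emph{labelling} is a vector $Y=(Y_i)$ with $Y_i\in y_{\sigma(i)}+\Zd$ for
some permutation $\sigma$. The training loss is
\[
F(S)=\tfrac12R(S;\hat\mu_N,\hat\nu_N)^2=\min_Y\tfrac12\|S-Y\|_N^2,
\qquad
\|S-Y\|_N^2=\frac1N\sum_i|S(x_i)-Y_i|^2 .
\]

DeepParticle alternates between updating the coupling and updating the network
\cite{WXZ}. We take the coupling step to be exact. Put $S_0=\id$, let $Y^k$ be
an optimal labelling for $S_k$, and choose $S_{k+1}$ in a hypothesis class
$\HH$ so that
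\begin{equation}\label{eq:train}
\begin{aligned}
\|S_1-Y^0\|_N^2&\le\inf_{S\in\HH}\|S-Y^0\|_N^2+\varepsilon_{\rm fit},\\
\|S_{k+1}-Y^k\|_N&\le\|S_k-Y^k\|_N\qquad(k\ge1).
\end{aligned}
\end{equation}
The first round is a regression on the optimal assignment, as proposed for
regularized plans in \cite{Seguy}. Later rounds may use any descent method.

\begin{assumption}\label{ass}
Every $S\in\HH$ is a generator with $\|S-\id\|_{W^{1,\infty}}\le L$. In the
uniform norm, $\HH$ contains an $N^{-2}$-net with at most $e^P$ elements, where
$1\le P\le N$. We call $\HH$ \emph{smooth} if, in addition,
$\|S-\id\|_{C^{s+1}}\le L$ and $\det\nabla S\ge1/L$ for all $S\in\HH$.
\end{assumption}

A Lipschitz bound is also assumed in \cite{LWXZ}. For networks of logarithmic
depth, $P$ is the number of weights up to logarithmic factors.

\subsection{Fokker--Planck targets on the torus}

Fix $M\ge2$. Let $\DD$ be the set of probability densities $\rho$ on $\Td$ with
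$\|\rho\|_{C^s}\le M$ and $\rho\ge1/M$. We assume that $\nu\in\DD$. Consider
the equation
\[
\partial_t\rho=\Delta(\kappa\rho)-\dv(\mathbf b\rho)
\]
with smooth coefficients, $\kappa>0$, and a probability density as initial
datum. Its solution at a positive time and its invariant density are smooth and
positive \cite{LWXZ}. They therefore lie in $\DD$ for every $s$, with a
suitable $M$.

\begin{proposition}[Caffarelli regularity on the torus, \cite{CE,MBNW}]
\label{prop:caf}
For $\rho,\nu\in\DD$, the optimal map from $\rho$ to $\nu$ is $\nabla u$, where
$u-\frac12|\cdot|^2$ is periodic with $C^{s+2}$ norm at most $C$, and
$C^{-1}I\le\nabla^2u\le CI$. The Legendre transform $v$ of $u$ has the same
properties, and $\nabla v=(\nabla u)^{-1}$.
\end{proposition}

\subsection{The assignment problem and its potential}\label{sec:assign}

Fix $\rho\in\DD$, and let $u,v$ be as above. Put $Q=\nabla^2v$ and
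\[
c(z,y)=v(y)-v(z)-\nabla v(z)\cdot(y-z),
\]
so that $c(z,y)$ is comparable to $|y-z|^2$. For $z=\nabla u(a)$,
\begin{equation}\label{eq:breg}
\tfrac12|a-y|^2=\bigl(\tfrac12|a|^2-u(a)\bigr)
+\bigl(\tfrac12|y|^2-v(y)\bigr)+c(z,y).
\end{equation}
The bracketed terms are periodic and do not affect the choice of labelling.
Matching a sample of $\rho$ to $(y_j)$ for the quadratic cost is therefore the
same as matching a sample $\z=(z_i)$ of $\nu$ to $(y_j)$ for the cost $c$.
Define
\[
f(\z)=\min_Y\frac1N\sum_ic(z_i,Y_i),
\]
and put $\xi_i=Y_i-z_i$ for an optimal $Y$. Two cases matter most, both with
$z_i=\T(x_i)$. If $\rho=\mu$, then $Y_i^0=\T(x_i)+\xi_i$, so $\xi$ is the noise
in the first regression. If $\rho=\nu$, then $c$ is the quadratic cost and
$f(\z)=F(\T)$.

By linear programming duality there are weights $w_j$ such that the minimum in
\begin{equation}\label{eq:phi}
\varphi(z)=\min_j\ \min_{y\in y_j+\Zd}\bigl(c(z,y)-w_j\bigr)
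\end{equation}
is attained at $y=Y_i$ when $z=z_i$. We call $\varphi$ the \emph{potential}.
It is not unique, and we fix any measurable choice. A minimizer $y$ in
\eqref{eq:phi} competes with its integer translates, so $|y-z|\lesssim1$. In
particular, $\varphi$ is $C$-Lipschitz.

We use two inequalities repeatedly. Weak duality gives, for any $\z'$,
\begin{equation}\label{eq:dual}
f(\z')\ge f(\z)+\frac1N\sum_i\bigl(\varphi(z_i')-\varphi(z_i)\bigr).
\end{equation}
Since $\nabla_zc=-Q(z)(y-z)$, keeping the labelling fixed gives, for
$|e_i|\lesssim1$,
\begin{equation}\label{eq:primal}
f(\z+\mathbf e)\le f(\z)-\frac1N\sum_iQ(z_i)e_i\cdot\xi_i
+\frac CN\sum_i|e_i|^2 .
\end{equation}

\section{Main Results}\label{sec:main}

We first state a regularity result for the potential, and then the two learning
guarantees that follow from it.

\subsection{Regularity of the empirical potential}

The gradient of $\varphi$ has size about $h$. Its oscillation is much smaller.
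Put
\[
m(t)=h^2+N^{-1/2}t^{1/2}.
\]

\begin{theorem}[Modulus of the potential]\label{thm:pot}
Let $\rho,\nu\in\DD$, and let all $z_i,y_j$ be independent with law $\nu$. Then
\[
[\varphi]:=\sup_{z,z'\in\Td}\frac{|\varphi(z)-\varphi(z')|}{m(|z-z'|)}\prec1 .
\]
In particular, $\operatorname{Var}f(\z)\prec N^{-2}+N^{-1-4/d}$.
\end{theorem}

\subsection{Excess risk upper bounds}Let $\App=\inf_{S\in\HH}\|S-\T\|$, and put
\[
\Stat_N=\begin{cases}P^{1/6}N^{-1/2},&d=3,\\
N^{-1/d}(P/N)^{1/4},&d\ge4,\end{cases}
\qquad
\beta_N=\begin{cases}N^{-\frac{2(s+1)}{d(s+2)}},&\HH\text{ smooth},\\
N^{-\frac3{2d}},&\text{otherwise}.\end{cases}
\]
For a fixed $\varepsilon>0$, write
\[
\theta=N^\varepsilon(\Stat_N+\beta_N),\qquad
\Err=\App+\sqrt{\varepsilon_{\rm fit}}+\theta .
\]

\begin{theorem}[Training recovers the optimal map]\label{thm:train}
Let $\nu\in\DD$, and let $\HH$ satisfy Assumption~\ref{ass}. With high
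probability, every sequence obeying \eqref{eq:train} satisfies
\[
R(S_k;\mu,\nu)\le\|S_k-\T\|\le Ck^2\Err\qquad\text{for all }k\ge1 .
\]
\end{theorem}

Here the generators need not be differentiable or invertible. For smooth
classes, the excess risk can be bounded without reference to the training
scheme.

\begin{theorem}[Excess risk and optimization error]\label{thm:erm}
Let $\nu\in\DD$, let $\HH$ be smooth, and put
$\varepsilon_{\rm opt}(S)=F(S)-\inf_\HH F$. With high probability,
\[
R(S;\mu,\nu)\le C\Bigl(\App+\sqrt{\varepsilon_{\rm opt}(S)}+\theta\Bigr)
\qquad\text{for all }S\in\HH,
\]
and every sequence obeying \eqref{eq:train} has
$\varepsilon_{\rm opt}(S_k)\le C\Err^2$ for all $k\ge1$.
\end{theorem}

\begin{corollary}[Rates in $N$]\label{cor:rates}
Let $\gamma=\frac{s+1}{2s+d}$ for $d\in\{3,4\}$ and
$\gamma=\frac{2(s+1)}{d(s+2)}$ for $d\ge5$. Let $\varepsilon>0$ and
$\varepsilon_{\rm fit}\le1/N$. There are a class of ReLU networks and a class
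of sine networks, independent of $\nu\in\DD$, for which the following bounds
hold with high probability.
\begin{enumerate}
\item[(i)] For the ReLU class,
$\|S_k-\T\|\le k^2N^{-\min\{\gamma,\,3/(2d)\}+\varepsilon}$ for all $k\ge1$.
\item[(ii)] For the sine class, $\|S_k-\T\|\le k^2N^{-\gamma+\varepsilon}$ for
all $k\ge1$. Moreover, $R(S;\mu,\nu)\le N^{-\gamma+\varepsilon}$ for each of
these iterates and for every minimizer $S$ of $F$.
\end{enumerate}
\end{corollary}

No estimator has expected $W_2$ error $o(N^{-(s+1)/(2s+d)})$ uniformly over
$\DD$. This is the lower bound of \cite{NWB}, whose localized perturbations of
the uniform density apply equally on the torus. Hence the exponent in (i) is
optimal for $d=3$, and the exponent in (ii) is optimal for $d=3,4$.

\section{Proof of Main Results}\label{sec:proof}

We keep the notation of Section~\ref{sec:assign}, and write $\nu_\z$ for the
empirical measure of $\z$.

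\subsection{Regularity of the potential}

The first lemma bounds the largest displacement. For the uniform measure, such
bounds and the summation over dyadic scales appear in \cite{GHO,GKT}. We give a
proof that allows variable densities.

\begin{lemma}[Maximal displacement]\label{lem:disp}
Let $0<\omega\le1/2$. Let $z_i,y_j$ be any points with
$W_\infty(\nu_\z,\nu)\le\omega$ and $W_\infty(\hat\nu_N,\nu)\le\omega$. Then
every minimizer $y$ in \eqref{eq:phi} satisfies
$|y-z|\lesssim\omega\log(1/\omega)$.
\end{lemma}

\begin{proof}
Put $a_i=\nabla v(z_i)$ and
$U(a)=\max_j\max_{y\in y_j+\Zd}(a\cdot y-v(y)+w_j)$. Then $U$ is convex, and
$\chi=U-u=-\varphi\circ\nabla u$ is periodic. A minimizer for $z=\nabla u(a)$
belongs to $\partial U(a)$. It therefore suffices to bound
\[
r=\max\{|y-\nabla u(a)|:\ a\in\Rd,\ y\in\partial U(a)\}\lesssim1 .
\]
Let the maximum be attained at $a_0$. We may assume that $r\ge\omega$.

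\emph{Step 1: replacing sums by integrals.} The interior gradient estimate for
convex functions \cite[Chapter~6]{EG} and Poincar\'e's inequality give, for
concentric balls and any $p\in\Rd$,
\begin{equation}\label{eq:int}
\sup_{y\in\partial U(B_t)}|y-p|\lesssim t^{-d}\int_{B_{2t}}|\nabla U-p| .
\end{equation}
When $p$ is the mean of $\nabla U$ on $B_{2t}$, the right side is
$O(t^{1-d}\Delta U(B_{2t}))$. Partition $\Td$ into sets
$E_i\subset B(a_i,C\omega)$ with $\rho(E_i)=1/N$. For almost every $a\in E_i$
we get $|\xi_i-\nabla\chi(a)|\lesssim\omega+\omega^{1-d}\Delta U(B(a,C\omega))$.
The divergence theorem gives $\Delta U(B_\ell)\lesssim\ell^d$ for $\ell\ge r$.
Hence
\begin{equation}\label{eq:sum}
\sum_i\int_{E_i\cap B_\ell}|\xi_i-\nabla\chi|\,d\rho\lesssim\omega\ell^d
\qquad(\ell\ge r).
\end{equation}
Coupling the two samples through $\nu$ shows that
$N^{-1}\sum|\xi_i|^2\lesssim\omega^2$. Thus
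$\|\nabla\chi\|_{L^1}\lesssim\omega$. Now \eqref{eq:int} gives
$r\lesssim t+t^{-d}\omega$ for all $t\le1$, so $r\to0$ as $\omega\to0$.

\emph{Step 2: the averaged displacement is small.} Let
$A_0=\rho(a_0)Q(\nabla u(a_0))$. Let $\eta_\ell$ be a mollifier of scale $\ell$
that depends only on $|A_0^{-1/2}(a-a_0)|$. By Newton's theorem on radial
potentials, $\eta_\ell-\eta_{2\ell}=\dv(A_0\nabla g)$, where $g$ is supported
in $B(a_0,C\ell)$ and $|\nabla^jg|\lesssim\ell^{2-d-j}$.

Take $r\le\ell\le\ell_0$ with $\ell_0$ small. For a unit vector $e$, put
$\psi=(\partial_eg)\circ\nabla v$. Taylor's formula gives
\[
\frac1N\sum_i\nabla\psi(z_i)\cdot\xi_i
=\int\psi\,d(\hat\nu_N-\nu_\z)+O(r^2/\ell)=O(\omega+r^2/\ell).
\]
By \eqref{eq:sum} and freezing the coefficients at $a_0$, the left side is
within $O(\omega+r\ell)$ of
$\int A_0\nabla\partial_eg\cdot\nabla\chi
=\int(\eta_\ell-\eta_{2\ell})\partial_e\chi$. For $\Gamma\ge1$ with
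$\Gamma r\le\ell_0$, we sum over the scales $\ell=2^j\Gamma r\le\ell_0$, and use
$\|\nabla\chi\|_{L^1}\lesssim\omega$ at the last scale. This yields
\begin{equation}\label{eq:avg}
\Bigl|\int\eta_{\Gamma r}\nabla\chi\Bigr|
\le C\bigl(\omega\log(1/\omega)+\ell_0^{-d}\omega+r/\Gamma+r\ell_0\bigr).
\end{equation}
Fix $\Gamma$ and $\ell_0$ so that $C(1/\Gamma+\ell_0)\le1/2$.

\emph{Step 3: blow-up.} If the lemma fails, there is a sequence of problems
with $\omega\log(1/\omega)/r\to0$. Along it, $\omega\to0$ and $r\to0$. After
passing to a subsequence, $\nabla^2u(a_0)$ converges to a positive definite
matrix $H$, and
\[
r^{-2}\bigl(U(a_0+ra)-U(a_0)-r\nabla u(a_0)\cdot a\bigr)
\]
converges locally uniformly to a convex function $U_\infty$ with
$\partial U_\infty(a)\subset Ha+\overline B_1$.

Rescale the pairs $(a_i,Y_i)$ in the same way, and give each the mass
$1/(Nr^d)$. A subsequence converges vaguely to a measure on the graph of
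$\partial U_\infty$. Since $\omega/r\to0$, both of its marginals are positive
multiples of Lebesgue measure. Almost every $y$ lies in $\partial U_\infty(a)$
for at most one $a$. Hence $\det\nabla^2U_\infty$ is a positive constant in the
Alexandrov sense. By the J\"orgens--Calabi--Pogorelov theorem \cite{Fig}, an
entire convex solution of this equation is a quadratic polynomial. So
$\nabla U_\infty(a)=Ha+e$ for a fixed vector $e$.

The limit is $C^1$, so the subgradients converge locally uniformly. The choice
of $a_0$ then gives $|e|=1$, and $r^{-1}\int\eta_{\Gamma r}\nabla\chi\to e$.
This contradicts \eqref{eq:avg}.
\end{proof}

For $d\ge3$, the empirical measure of a density in $\DD$ is within
$W_\infty$ distance $\omega=h\log N$ of that density, with high probability
\cite{GTS}. From now on the samples are random and $\omega$ has this value.
Lemma~\ref{lem:disp} gives
\begin{equation}\label{eq:lip}
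\max_i|\xi_i|\prec h,\qquad\|\nabla\varphi\|_\infty\prec h .
\end{equation}

For $h\le\ell\le1/8$, an \emph{$\ell$-bump} is a deterministic $C^3$ function
$\psi$, supported in an open ball of radius $\ell$, with
$|\nabla^j\psi|\le\ell^{2-j}$ for $0\le j\le3$. By Taylor's formula and
\eqref{eq:lip}, it satisfies
\begin{equation}\label{eq:taylor}
\frac1N\sum_i\nabla\psi(z_i)\cdot\xi_i
=\int\psi\,d(\hat\nu_N-\nu_\z)+O_\prec(h^2\ell^d).
\end{equation}
Put $A=\nu Q^{-1}$. The next lemma is the main step.

\begin{lemma}[Resampling and flowing back]\label{lem:key}
Suppose that $[\varphi]\prec J$ for a deterministic $J\in[1,N]$. Then every
$\ell$-bump $\psi$ satisfies
\[
\int A\nabla\psi\cdot\nabla\varphi\prec\sqrt J\,\ell^dm(\ell).
\]
\end{lemma}

\begin{proof}
Let $B$ be the ball that supports $\psi$. Put $n=N\ell^d\ge1$ and
$t=\sqrt{J/n}$. Note that
\begin{equation}\label{eq:scale}
\ell^2n^{-1/2}=N^{-1/2}\ell^{2-d/2}\le m(\ell).
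\end{equation}
If $t$ exceeds a small constant, then $n\lesssim J$. In that case
\eqref{eq:lip} bounds the integral by $O_\prec(h\ell^{d+1})$, and
$h\ell=h^2n^{1/d}\lesssim h^2\sqrt J$. So assume that $t$ is small.

The map $\Theta=\id+tQ^{-1}\nabla\psi$ is a $C^2$ diffeomorphism and equals the
identity off $B$. Let $\nu'=\Theta_\#\nu$. From
$\nu'(\Theta z)\det\nabla\Theta(z)=\nu(z)$ we get
\begin{equation}\label{eq:nuprime}
\nu'-\nu=-t\dv(A\nabla\psi)+O(t^2)\mathbf 1_B,\qquad
|\nabla(\nu'-\nu)|\lesssim t/\ell .
\end{equation}
Put $g=(\nu-\nu')_+/\nu$, and let $\pi$ be the probability density proportional
to $(\nu'-\nu)_+$. (If $\nu'=\nu$, let $\pi$ be uniform on $B$.) Independently
for each $i$, replace $z_i$ by a fresh draw from $\pi$ with probability
$g(z_i)$. The result $\z'$ is an i.i.d.\ sample of $\nu'$. Hence
$\z^\circ=\Theta^{-1}\z'$ is again an i.i.d.\ sample of $\nu$, independent of
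$(y_j)$. We compare the costs of these three samples.

\emph{Step 1: from $\z$ to $\z'$.} Let $\bar\varphi=\int\varphi\,d\pi$. By
\eqref{eq:dual},
\[
\E[f(\z')-f(\z)\mid\z,(y_j)]\ge\int g\,(\bar\varphi-\varphi)\,d\nu_\z .
\]
The integrand is supported in $B$. By \eqref{eq:lip} and \eqref{eq:nuprime}, its
Lipschitz constant is $O_\prec(th)$. Replacing $\nu_\z$ by $\nu$ therefore costs
$O_\prec(th^2\ell^d)$, and turns the integral into $\int\varphi\,(\nu'-\nu)$.
Using \eqref{eq:nuprime} and $\osc_B\varphi\prec\ell^2$, we obtain
\begin{equation}\label{eq:s1}
t\int A\nabla\psi\cdot\nabla\varphi
\le\E[f(\z')-f(\z)\mid\z,(y_j)]+O_\prec\bigl((th^2+t^2\ell^2)\ell^d\bigr).
\end{equation}

\emph{Step 2: from $\z^\circ$ to $\z'$.} Apply \eqref{eq:primal} and
\eqref{eq:taylor} to $\z^\circ$. Bernstein's inequality shows that $B$ contains
$O_\prec(n)$ points and that
$\int\psi\,d(\hat\nu_N-\nu_{\z^\circ})\prec\ell^2\sqrt n/N$. With
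\eqref{eq:scale}, this gives
\begin{equation}\label{eq:s2}
f(\z')\le f(\z^\circ)+O_\prec\bigl((t\,m(\ell)+t^2\ell^2)\ell^d\bigr).
\end{equation}

\emph{Step 3: from $\z$ to $\z^\circ$.} Let $\mathcal F$ be generated by
$(y_j)$, the set $I=\{i:z_i\in B\}$, and the points $z_i$ with $i\notin I$.
These data are the same for $\z^\circ$ as for $\z$. Thus $f(\z)$ and
$f(\z^\circ)$ have the same conditional law given $\mathcal F$.

Conditionally on $\mathcal F$, the points indexed by $I$ are i.i.d.\ in $B$.
Let $\z^{(i)}$ be obtained by redrawing the $i$th one. By \eqref{eq:dual},
$f(\z)-f(\z^{(i)})\le N^{-1}\osc_B\varphi$. The left side has a symmetric
conditional law, so
\[
\E\bigl[|f(\z)-f(\z^{(i)})|^p\mid\mathcal F\bigr]
\le2N^{-p}\,\E[(\osc_B\varphi)^p\mid\mathcal F].
\]
Burkholder's inequality for the Doob martingale now gives, for $p\ge2$,
\begin{equation}\label{eq:burk}
\E\Bigl[\bigl|f(\z)-\E[f(\z)\mid\mathcal F]\bigr|^p\Bigm|\mathcal F\Bigr]
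\le C_p|I|^{p/2}N^{-p}\,\E[(\osc_B\varphi)^p\mid\mathcal F].
\end{equation}
Since $|I|\prec n$ and $\osc_B\varphi\prec Jm(\ell)$, we conclude that
\begin{equation}\label{eq:s3}
f(\z^\circ)-f(\z)\prec\ell^dn^{-1/2}Jm(\ell).
\end{equation}

Insert \eqref{eq:s2} and \eqref{eq:s3} into \eqref{eq:s1}, and divide by
$t\ell^d$. By \eqref{eq:scale} and the choice of $t$,
\[
\ell^{-d}\int A\nabla\psi\cdot\nabla\varphi
\le O_\prec\bigl(m(\ell)+t\ell^2+t^{-1}n^{-1/2}Jm(\ell)\bigr)
=O_\prec\bigl(\sqrt J\,m(\ell)\bigr).
\]
The same argument applies to $-\psi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pot}]
The matrix $A$ is symmetric, uniformly elliptic and bounded in $C^s$. The Green
function of $-\dv(A\nabla\,\cdot)$ on $\Td$ therefore satisfies
\[
|\nabla_x^i\nabla_z^jG(x,z)|\lesssim|x-z|^{2-d-i-j}\qquad(i\le1,\ j\le3),
\]
by the standard pointwise bound and interior Schauder estimates \cite{GW,GT}. A
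dyadic partition of unity in $z-x$ splits $G(x,\cdot)$ into a part supported in
$B(x,Ch)$ and parts $G_{x,\ell}$ at the dyadic scales $\ell\in[h,1/8]$. For
every Lipschitz function $g$,
\begin{equation}\label{eq:green}
g(x)-\int g=\sum_\ell\int A\nabla G_{x,\ell}\cdot\nabla g
+O\Bigl(\int_{B(x,Ch)}\frac{|\nabla g(z)|}{|z-x|^{d-1}}\,dz\Bigr).
\end{equation}
The function $\ell^dG_{x,\ell}$ is a sum of $O(1)$ $\ell$-bumps. So is
$\ell^d\max\{1,\ell/\tau\}(G_{x,\ell}-G_{x',\ell})$, where $\tau=|x-x'|$.

Assume that $[\varphi]\prec J$. Then \eqref{eq:green}, \eqref{eq:lip} and
Lemma~\ref{lem:key} give
\[
\varphi(x)-\varphi(x')\prec h^2+\sqrt J\sum_\ell\min\{1,\tau/\ell\}\,m(\ell)
\prec\sqrt J\,m(\tau).
\]
A union bound over $x,x'$ in a grid of mesh $1/N$ yields
$[\varphi]\prec\sqrt J$. The assumption holds for $J=N$, since $\varphi$ is
$C$-Lipschitz. After $k$ iterations we have $[\varphi]\prec N^{2^{-k}}$, and $k$
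is arbitrary. Hence $[\varphi]\prec1$.

The weights satisfy $w_{\sigma(i)}=c(z_i,Y_i)-\varphi(z_i)$, so they also have
oscillation $O_\prec(m(1))$. Their extension
$y\mapsto\min_{i,\,k\in\Zd}(c(z_i,y+k)-\varphi(z_i))$ has the same property,
because every $y$ is within $\omega$ of some $z_i$. By weak duality and
symmetry, redrawing any one of the $2N$ points changes $f$ by
$O_\prec(m(1)/N)$. The Efron--Stein inequality gives the variance bound.
\end{proof}

After averaging over the samples, the term $N^{-1/2}$ disappears.

\begin{lemma}[Mean insertion cost]\label{lem:mean}
Let $\Phi(z)=N\,\E f(z,z_2,\dots,z_N)$. Every probability density
$\rho'\lesssim N$ satisfies
\[
\int\Phi\,(\rho'-\nu)\prec h^2\|\rho'-\nu\|_{L^1}+N^{-2}.
\]
\end{lemma}

\begin{proof}
As a function of $z_1$, the cost $Nf$ is a minimum of functions
$c(z_1,y)+\text{const}$. Hence
$\nabla\Phi(z)=-Q(z)\E[\xi_1\mid z_1=z]$ almost everywhere. By \eqref{eq:lip},
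$\|\nabla\Phi\|_{L^p}\prec h$ for each fixed $p$. Taking expectations in
\eqref{eq:taylor} gives $\int A\nabla\psi\cdot\nabla\Phi\prec h^2\ell^d$ for
every $\ell$-bump. Now \eqref{eq:green} and Young's convolution inequality give
$\|\Phi-\int\Phi\|_{L^p}\prec h^2$. Split the integral in the statement
according to whether $|\Phi-\int\Phi|\le N^\varepsilon h^2$, and take $p$ large.
\end{proof}

\subsection{Stability of the assignment cost}

We next show that no network in a class of entropy $P$ can lower the cost by
much. Put $\delta^2=m(P^{-1/d})\sqrt{P/N}$. Since $1\le P\le N$, direct
computation gives
\begin{equation}\label{eq:delta}
\delta\lesssim\Stat_N,\qquad N^{-2}+h^2P/N+P^{1-2/d}/N\lesssim\delta^2 .
\end{equation}

\paragraph{A truncated cost.}
Let $\Lambda=N^{\varepsilon'}$ with $\varepsilon'>0$ small, and define
\[
\bar c(z,y)=\min_{k\in\Zd}c(z,y+k),\qquad
\tilde c=\min\bigl\{\bar c,\ \Lambda m(\sqrt{\bar c})\bigr\}.
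\]
Thus $\tilde c$ is an increasing concave function of $\bar c$ that vanishes at
zero. Let $\tilde f\le f$ be the assignment cost for $\tilde c$.

The function $\sqrt{\bar c}$ is Lipschitz and comparable to the distance on
$\Td$. If $\bar c<\Lambda m(\sqrt{\bar c})$, then
$\sqrt{\bar c}\lesssim\Lambda h$, because $N^{-1/2}\le h^{3/2}$. Hence
$\tilde c=\Lambda m(\sqrt{\bar c})+O(\Lambda^2h^2)$ everywhere. Consequently,
for every configuration,
\begin{equation}\label{eq:mod}
\text{moving one point by $t$ changes $\tilde f$ by }O(\Lambda^2m(t)/N).
\end{equation}
On the other hand, if $y_j$ is assigned to $z_k$, then Theorem~\ref{thm:pot} and
\eqref{eq:lip} give
\[
\varphi(z_i)+w_j=\varphi(z_i)-\varphi(z_k)+c(z_k,Y_k)\prec m(|z_i-y_j|).
\]
So the optimal dual solution remains feasible for $\tilde c$, and
\begin{equation}\label{eq:equal}
\tilde f(\z)=f(\z)\quad\text{with high probability.}
\end{equation}

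For a probability measure $\lambda$ on $\Td$, let $\MM(\lambda)$ be the
expectation of $\tilde f$ when the source points are i.i.d.\ with law $\lambda$
and the $y_j$ are i.i.d.\ with law $\nu$.

\begin{lemma}[Uniform concentration]\label{lem:conc}
For any deterministic family of at most $e^{CP}$ maps $\Psi:\Td\to\Td$ with
Lipschitz constants at most $C$,
\[
\max_\Psi\bigl|\tilde f(\Psi\z)-\MM(\Psi_\#\nu)\bigr|\prec\Lambda^2\delta^2 .
\]
\end{lemma}

\begin{proof}
Divide $\Td$ into dyadic cubes of side $\ell$ comparable to $P^{-1/d}$. Let
$\mathcal C$ record the cube of each of the $2N$ points. Given $\mathcal C$, the
points are independent. By \eqref{eq:mod}, McDiarmid's inequality and a union
bound,
\[
\max_\Psi\bigl|\tilde f(\Psi\z)-\E[\tilde f(\Psi\z)\mid\mathcal C]\bigr|
\prec\Lambda^2m(\ell)\sqrt{P/N}.
\]

Let $\mathcal C'$ be an independent copy of $\mathcal C$. We use the classical
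dyadic matching. Pair as many source points of $\mathcal C$ and $\mathcal C'$ as
possible within cubes of side $\ell$. Then pair the remaining points within
cubes of side $2\ell$, and so on. By Bernstein's inequality, the fraction still
unpaired after the stage with side $\ell'$ is $O_\prec((N\ell'^d)^{-1/2})$. Do
the same for the target points.

Points paired at the first stage have the same conditional law and can be
coupled to coincide. Since $\tilde f$ is symmetric in each sample,
\eqref{eq:mod} shows that the conditional expectations given $\mathcal C$ and
given $\mathcal C'$ differ by
\[
O_\prec\Bigl(\Lambda^2\sum_{\ell'\ge\ell}m(\ell')(N\ell'^d)^{-1/2}\Bigr)
=O_\prec(\Lambda^2\delta^2),
\]
simultaneously for all $\Psi$. Averaging over $\mathcal C'$ completes the proof.
\end{proof}

It remains to bound $\MM$ from below. The next argument uses the connection
between exchange properties and tree metrics, which is known in discrete convex
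analysis \cite{HM}. A related concavity property of random roundings appears in
\cite{DRY}.

\begin{lemma}[Convexity]\label{lem:convex}
The function $\lambda\mapsto\MM(\lambda)$ is convex.
\end{lemma}

\begin{proof}
Fix the targets and $N-2$ source points. Let $k(a,b)$ be the value of $\tilde f$
when the other two source points are $a$ and $b$. The second derivative of
$\MM$ in the direction of a signed measure $\zeta$ of mass zero is $N(N-1)$
times the expectation of $\iint k\,d\zeta\,d\zeta$. We show that this integral
is nonnegative. By continuity, we may assume that $\zeta$ has finite support.

Superimpose optimal assignments for the pairs $(a,b)$ and $(a',b')$. These four
source vertices have degree one, and all other vertices have degree two. The
alternating path that starts at $a$ enters source vertices only through edges
of the second assignment. It therefore ends at $a'$ or at $b'$. Exchanging the
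two assignments along this path shows that
\[
k(a,b)+k(a',b')\ge\min\{k(a,a')+k(b,b'),\ k(a,b')+k(b,a')\}.
\]
Thus $D(a,b)=k(a,a)+k(b,b)-2k(a,b)$ is symmetric, vanishes on the diagonal, and
satisfies the four-point condition
\[
D(a,b)+D(a',b')\le\max\{D(a,a')+D(b,b'),\ D(a,b')+D(b,a')\}.
\]
On a finite set, such a function is the path pseudometric of a weighted tree
\cite{Bun}. So $D$ is a nonnegative combination of functions
$|\mathbf 1_E(a)-\mathbf 1_E(b)|$. Each of these has double integral
$-2\zeta(E)^2\le0$. Since
$\iint D\,d\zeta\,d\zeta=-2\iint k\,d\zeta\,d\zeta$, the claim follows.
\end{proof}

For vector fields $V$ of the variable $z$, we let $\|V\|$ and $\|V\|_N$ denote
the norms of $L^2(\nu)$ and $L^2(\nu_\z)$. When $z=\T(x)$, this agrees with the
earlier notation.

\begin{lemma}[Bias term]\label{lem:bias}
If $V$ is periodic with $\|V\|_{W^{1,\infty}}\lesssim1$, and
$h\le\ell\le h^{1/2}$, then
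\[
\MM\bigl((\id+V)_\#\nu\bigr)\ge\MM(\nu)
-O_\prec\Bigl(h^2\ell^2+h^2\min\{\|V\|/\ell,\ \|V\|_{H^1}\}\Bigr).
\]
\end{lemma}

\begin{proof}
Put $\lambda=(\id+V)_\#\nu$. We smooth $\lambda$ along flows that preserve
$\nu$. For $e\in\Rd$, let $\Theta_e$ be the time-one flow of the vector field
$e/\nu$. It preserves $\nu$, because $\dv(\nu\cdot e/\nu)=0$. For an even
mollifier $\eta_\ell$, put
$\bar\lambda=\int(\Theta_e)_\#\lambda\ \eta_\ell(e)\,de$.

\emph{Step 1: smoothing barely raises the cost.} We have
\[
c(z,y)=\int_0^1(1-\tau)\,Q(z+\tau(y-z))[y-z,y-z]\,d\tau ,
\]
and $Q,\nu$ are bounded in $C^2$. For $|e|=1$ and $|t|\le1$, the second
derivative of $t\mapsto c(\Theta_{te}z,\Theta_{te}y)$ is therefore
$O(|y-z|^2)$. It follows that, for $|e|\le\ell$,
\[
c(\Theta_ez,\Theta_ey)+c(\Theta_{-e}z,\Theta_{-e}y)\le2(1+C\ell^2)\,c(z,y).
\]
The same inequality holds for $\bar c$, and by concavity for $\tilde c$. Apply
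$\Theta_{\pm e}$ to both samples and keep the assignment fixed. The law of the
target sample is unchanged, so
\[
\MM((\Theta_e)_\#\lambda)+\MM((\Theta_{-e})_\#\lambda)
\le2(1+C\ell^2)\MM(\lambda).
\]
Lemma~\ref{lem:convex} now gives $\MM(\bar\lambda)\le(1+C\ell^2)\MM(\lambda)$.

\emph{Step 2: the smoothed law is close to $\nu$.} The flow lines are straight,
and $y=\Theta_ez$ if and only if
\[
e=E(z,y):=(y-z)\int_0^1\nu(z+\tau(y-z))\,d\tau .
\]
So the smoothing has the Markov kernel
$p(z,y)=\eta_\ell(E(z,y))\det\nabla_yE(z,y)$. It is supported in
$|y-z|\lesssim\ell$, with $p\lesssim\ell^{-d}$ and
$|\nabla_zp|\lesssim\ell^{-d-1}$. It also preserves $\nu$. Hence
$\bar\lambda\lesssim N$ and $\|\bar\lambda-\nu\|_{L^1}\lesssim\|V\|/\ell$.

The map $\id+V$ has degree one. For bounded $g$, the change-of-variables
formula gives
\[
\int g\,d(\lambda-\nu)=\int g(z+V)\bigl(\nu(z)-\nu(z+V)\det(I+\nabla V)\bigr)dz
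=O(\|g\|_\infty\|V\|_{H^1}).
\]
Markov kernels contract total variation, so also
$\|\bar\lambda-\nu\|_{L^1}\lesssim\|V\|_{H^1}$.

\emph{Step 3: the tangent inequality.} By Lemma~\ref{lem:convex},
\[
\MM(\bar\lambda)\ge\MM(\nu)+\int\tilde\Phi\,(\bar\lambda-\nu),\qquad
\tilde\Phi(z)=N\,\E\tilde f(z,z_2,\dots,z_N).
\]
By \eqref{eq:equal}, $\|\tilde\Phi-\Phi\|_{L^1}\le N^{-3}$ for large $N$. Thus
Lemma~\ref{lem:mean} applies to $\tilde\Phi$. We combine it with Steps 1 and 2,
using $\MM(\nu)\prec h^2$ and $N^{-2}\le h^2\ell^2$.
\end{proof}

\begin{proposition}[Uniform stability]\label{prop:stab}
Let $\mathcal V$ be a deterministic family of periodic vector fields with
$\|V\|_{W^{1,\infty}}\lesssim1$. Suppose that it contains a $CN^{-2}$-net with
at most $e^{CP}$ elements. If $\theta$ is defined with the smooth value of
$\beta_N$, suppose also that $\|V\|_{H^1}\lesssim\|V\|^{s/(s+1)}$ on
$\mathcal V$. Then, with high probability, every $V\in\mathcal V$ satisfies
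\begin{gather}
\|V\|\lesssim\|V\|_N+\theta,\qquad\|V\|_N\lesssim\|V\|+\theta,
\label{eq:norms}\\
f(\z+V(\z))\ge f(\z)-C\theta^2-C\theta\|V\|_N,\label{eq:floor}\\
\Bigl|\frac1N\sum_iV(z_i)\cdot\xi_i\Bigr|\le\tfrac14\|V\|_N^2+C\theta^2 .
\label{eq:noise}
\end{gather}
\end{proposition}

\begin{proof}
All quantities are $C$-Lipschitz in $V$ for the uniform norm. By
\eqref{eq:delta}, it suffices to treat the net.

Let $t=C\omega$ with $C$ large. In a $W_\infty$ coupling of $\nu$ and $\nu_\z$,
if $|V|>t$ at one point of a pair, then $|V|$ is at least half as large at the
other. So the integral of $|V|^2\mathbf 1_{|V|>t}$ under either measure is at
most four times the integral of $|V|^2$ under the other. For
$g=\min\{|V|,t\}^2$, Bernstein's inequality and a union bound give
\[
\Bigl|\int g\,d(\nu_\z-\nu)\Bigr|\le\tfrac12\int g\,d\nu+O_\prec(h^2P/N).
\]
With \eqref{eq:delta}, these two facts prove \eqref{eq:norms}.

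Apply Lemma~\ref{lem:bias} with $\ell=h^{1/2}$ in the general case and with
$\ell=h$ in the smooth case. In both cases the error is
$O_\prec(\beta_N^2+\beta_N\|V\|)$. In the smooth case this uses
$h^2\beta_N^{s/(s+1)}=\beta_N^2$. By $f\ge\tilde f$ and Lemma~\ref{lem:conc},
\[
f(\z+V(\z))\ge\MM(\nu)-O_\prec(\Lambda^2\delta^2+\beta_N^2+\beta_N\|V\|).
\]
By \eqref{eq:equal} and Lemma~\ref{lem:conc} for the identity map,
\begin{equation}\label{eq:center}
f(\z)=\MM(\nu)+O_\prec(\Lambda^2\delta^2).
\end{equation}
Taking $\varepsilon'<\varepsilon$ and using \eqref{eq:norms} proves
\eqref{eq:floor}.

Finally, let $\tau>0$ be a small constant. Apply \eqref{eq:floor} to the fields
$\pm\tau Q^{-1}V$, which satisfy the same hypotheses. Comparing with
\eqref{eq:primal} gives
\[
\tau\Bigl|\frac1N\sum_iV(z_i)\cdot\xi_i\Bigr|
\le C\tau^2\|V\|_N^2+C_\tau(\theta^2+\theta\|V\|_N),
\]
where $C$ does not depend on $\tau$. Choose $\tau$ with $C\tau\le1/8$. Young's
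inequality then gives \eqref{eq:noise}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:train}}

Take $z_i=\T(x_i)$. Let $\mathcal V$ consist of the fields
$(S-\T)\circ\T^{-1}$, where $S$ is an element of $\HH$ or the midpoint of two
elements. This family satisfies the hypotheses of Proposition~\ref{prop:stab}.
In the smooth case, the bound on $\|V\|_{H^1}$ follows by interpolation between
$L^2$ and $C^{s+1}$. We work on the event that the proposition holds for both
$\rho=\mu$ and $\rho=\nu$.

\paragraph{The first round.}
With $\rho=\mu$ we have $Y_i^0=\T(x_i)+\xi_i$. Expanding the squares in
\eqref{eq:train} gives, for every $S\in\HH$,
\[
\|S_1-\T\|_N^2-2\langle S_1-\T,\xi\rangle_N
\le\|S-\T\|_N^2-2\langle S-\T,\xi\rangle_N+\varepsilon_{\rm fit}.
\]
By \eqref{eq:noise},
$\frac12\|S_1-\T\|_N^2\le\frac32\|S-\T\|_N^2+C\theta^2+\varepsilon_{\rm fit}$.
With \eqref{eq:norms}, this yields $\|S_1-\T\|_N\lesssim\Err$.

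\paragraph{Later rounds.}
Now take $\rho=\nu$, so that $F(S)=f(\z+V(\z))$ for $V=(S-\T)\circ\T^{-1}$. By
\eqref{eq:primal} and \eqref{eq:noise},
\begin{equation}\label{eq:upper}
F(S)\le F(\T)+C\|S-\T\|_N^2+C\theta^2\qquad(S\in\HH).
\end{equation}
The loss does not increase after the first round. Hence
\begin{equation}\label{eq:level}
F(S_k)\le F(S_1)\le F(\T)+C\Err^2\qquad(k\ge1).
\end{equation}
Put $e_k=\|S_k-\T\|_N$, $\Delta_k=\|S_{k+1}-S_k\|_N$ and
$\bar S=(S_k+S_{k+1})/2$. The parallelogram law and \eqref{eq:train} give
\[
F(\bar S)\le\tfrac12\|\bar S-Y^k\|_N^2\le F(S_k)-\Delta_k^2/8 .
\]
By \eqref{eq:floor}, $F(\bar S)\ge F(\T)-C\theta^2-C\theta(e_k+\Delta_k)$.
Therefore $\Delta_k\lesssim\Err+\sqrt{\Err e_k}$. Since
$e_{k+1}\le e_k+\Delta_k$, it follows that
$\sqrt{e_{k+1}}\le\sqrt{e_k}+C\sqrt\Err$. Thus $e_k\lesssim k^2\Err$, and
\eqref{eq:norms} completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:erm}}

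A minimizer of $F$ may be far from $\T$, so \eqref{eq:floor} does not suffice.
Write $r_S=R(S;\mu,\nu)$. We show that, with high probability,
\begin{equation}\label{eq:coercive}
F(S)\ge F(\T)+\tfrac14r_S^2-C\theta^2\qquad\text{for all }S\in\HH.
\end{equation}
This implies the theorem. Indeed, \eqref{eq:upper} and \eqref{eq:norms} give
$\inf_\HH F\le F(\T)+C(\App^2+\theta^2)$, which yields the first assertion. Also
$\inf_\HH F\ge F(\T)-C\theta^2$, which with \eqref{eq:level} yields the second.

It suffices to prove \eqref{eq:coercive} on the net. Each $S$ is a local
diffeomorphism of $\Td$ of degree one, and hence a diffeomorphism. Thus
$\rho=S_\#\mu$ lies in $\DD$ after enlarging $M$. Let $u$ and
$v=\frac12|\cdot|^2+\psi$ be given by Proposition~\ref{prop:caf} for this
$\rho$. Then $r_S^2=\int|\nabla\psi|^2d\nu$. The map $\Psi=\nabla u\circ S$ has
bounded first and second derivatives and pushes $\mu$ to $\nu$. Put
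$z_i^S=\Psi(x_i)$. By \eqref{eq:breg},
\begin{equation}\label{eq:split}
F(S)=\int\bigl(\psi+\tfrac12|\nabla\psi|^2\bigr)\circ\Psi\,d\hat\mu_N
-\int\psi\,d\hat\nu_N+f_S(\z^S),
\end{equation}
where $f_S$ is the assignment cost associated with this $v$. Let $f_0$ be the
assignment cost for $\frac12|z-y|^2$.

\paragraph{The two integrals.}
Their difference has expectation $r_S^2/2$. Each integrand $g$ satisfies
$\|g\|_{C^2}\lesssim1$ and $\|\nabla g\|_{L^2}\lesssim r_S$. Split $g$ by a
smooth Fourier cutoff at frequency $K=P^{1/d}$.

Each Fourier coefficient of a centered empirical measure is
$O_\prec(N^{-1/2})$. By Cauchy--Schwarz, the low frequencies contribute
$O_\prec(r_SK^{d/2-1}N^{-1/2})$. The remaining part of $g$ has $L^2$ norm
$O(r_S/K)$ and supremum $O(K^{-2})$. By Bernstein's inequality and a union bound
over the net, it contributes $O_\prec(r_SK^{-1}\sqrt{P/N}+K^{-2}P/N)$. By
\eqref{eq:delta}, the difference of the two integrals is
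\begin{equation}\label{eq:t1}
\tfrac12r_S^2+O_\prec(r_S\delta+\delta^2).
\end{equation}

\paragraph{The assignment term.}
With high probability, $W_\infty(\nu_{\z^S},\nu)\lesssim\omega$ for all $S$ at
once. By Lemma~\ref{lem:disp}, the displacements in the optimal assignment for
$f_S$ are then $O(h\log^2N)$. The two costs differ by the first-order Taylor
remainder of $\psi$. With $t=h\log^3N$, this gives
\[
f_S(\z^S)\ge f_0(\z^S)-t^2\int\sup_{B(z,t)}|\nabla^2\psi|\,d\nu(z).
\]
Comparing $\nabla^2\psi$ with its Taylor polynomial, and using the equivalence
of norms on polynomials of bounded degree, we get
\[
\sup_{B(z,t)}|\nabla^2\psi|\lesssim t^{-d}\int_{B(z,t)}|\nabla^2\psi|+t^s .
\]
By interpolation, $\|\nabla^2\psi\|_{L^2}\lesssim r_S^{s/(s+1)}$.

Next, $\z^S$ is the image of $\z=(\T(x_i))$ under $\Psi\circ\T^{-1}$, which is
Lipschitz and preserves $\nu$. Lemma~\ref{lem:conc} and \eqref{eq:center}, both
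for the quadratic cost, give
$f_0(\z^S)\ge F(\T)-O_\prec(\Lambda^2\delta^2)$. Altogether,
\begin{equation}\label{eq:t2}
f_S(\z^S)\ge F(\T)-O_\prec\bigl(\Lambda^2\delta^2+h^2r_S^{s/(s+1)}+h^{s+2}\bigr).
\end{equation}
The last two error terms are $O(\beta_N^2+\beta_Nr_S)$. Inserting
\eqref{eq:t1} and \eqref{eq:t2} into \eqref{eq:split} and applying Young's
inequality proves \eqref{eq:coercive}. \qed

\section{Examples}\label{sec:ex}

We construct the two classes of Corollary~\ref{cor:rates}. Let
$K=N^{\gamma/(s+1)}$, and let $\T_K-\id$ be a smooth Fourier truncation of
$\T-\id$ to degree $K$. Proposition~\ref{prop:caf} gives
\[
\|\T_K-\id\|_{C^{s+1}}\lesssim1,\qquad
\|\T_K-\T\|_\infty\lesssim N^{-\gamma},\qquad
\|\nabla\T_K-\nabla\T\|_\infty\lesssim K^{-s}.
\]
For $P=K^d$ we have $\Stat_N\le N^{-\gamma}$. Indeed,
$\Stat_N=(K/N)^{1/2}=N^{-\gamma}$ when $d=3$, and
$\Stat_N=h(hK)^{d/4}\le h^2K=N^{-\gamma}$ when $d\ge4$. The smooth value of
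$\beta_N$ is also at most $N^{-\gamma}$. By Theorems~\ref{thm:train}
and~\ref{thm:erm}, it remains to find classes with $\App\lesssim N^{-\gamma}$
and $P\le K^dN^\alpha$ for large $N$, where $\alpha>0$ is arbitrarily small.

\paragraph{Sine networks.}
Let $\HH$ consist of the generators for which $S-\id$ is a trigonometric
polynomial of degree at most $K$, with $\|S-\id\|_{C^{s+1}}\le C$ and
$\nabla S+\nabla S^\top\ge C^{-1}I$. These are one-hidden-layer sine networks
with fixed frequencies. The class is smooth and has $P\lesssim K^d\log N$. It
contains $\T_K$ when $C$ and $N$ are large. This proves part (ii). The class is
also convex, so $S_1$ is obtained from one linear assignment problem and one
convex least-squares problem.

\paragraph{ReLU networks.}
Each of the $O(K^d)$ Fourier modes is a multiple of
$\cos(2\pi\operatorname{dist}(k\cdot x+b,\mathbb Z))$. For $x$ in the unit cube,
the inner distance is computed exactly by $O(\log N)$ composed tent maps. By
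\cite{GKP}, for every integer $j\ge2$, a $W^{j,\infty}$ function on an interval
can be approximated to accuracy $\eta$ in $W^{1,\infty}$ by a ReLU network of
depth $O(\log(1/\eta))$ with $O(\eta^{-1/(j-1)})$ weights, up to logarithmic
factors. Apply this to the cosine, with $\eta=N^{-3}$ and $j$ large.

We obtain an architecture of depth $O(\log N)$ with at most $K^dN^{\alpha/2}$
weights. It represents a periodic function within $O(1/N)$ of $\T_K-\id$ in
$W^{1,\infty}$. Let $\HH$ consist of all generators $S$ with
$\|S-\id\|_{W^{1,\infty}}\le C$ such that $S-\id$ has this architecture on the
unit cube. Then $\App\lesssim N^{-\gamma}$.

A ReLU architecture with $W$ weights and depth $D$ has pseudo-dimension
$O(WD\log W)$ \cite{BHLM}. On a grid of polynomial size, and at polynomial
accuracy, the logarithm of the uniform covering number of a bounded class is at
most $C\log N$ times its pseudo-dimension \cite[Theorem~12.2]{AB}. The Lipschitz
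bound extends the covering from the grid to the cube. Hence $P\le K^dN^\alpha$
for large $N$, which proves part (i). The same bounds hold if only the output
layer is trained, and the regression is then convex.

\section{Conclusion}\label{sec:concl}

The two-sample Wasserstein risk of a perfect generator is of order $N^{-1/d}$,
but this does not limit the accuracy of training. By Theorem~\ref{thm:pot} and
Proposition~\ref{prop:stab}, a network of moderate size can hardly exploit the
microscopic part of the assignment. Training from the identity therefore
selects the optimal transport map (Theorem~\ref{thm:train}). For smooth classes
it also brings the optimization error down to the statistical level
(Theorem~\ref{thm:erm}). The exponents are minimax optimal for ReLU networks in
dimension three, and for smooth networks in dimensions three and four.

Several questions remain. We do not claim optimality in the other cases, and all
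rates carry a factor $N^\varepsilon$. For nonsmooth classes we control the
iterates \eqref{eq:train}, but not arbitrary minimizers of the risk. When hidden
layers are trained, the accuracy of the first regression is a hypothesis.
Finally, the proofs use the torus and a positive density. The elliptic and
parabolic targets of \cite{LWXZ} would require boundary versions of
Lemmas~\ref{lem:disp}, \ref{lem:key} and~\ref{lem:bias}.

\end{document}
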